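\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\title{Reversing the backups: the optimal bias-variance trade-off of phased TD($\Delta$)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long-horizon value estimates are noisy. TD($\Delta$) splits a value function with effective horizon $H$ into components at several time-scales, and was proposed with short backups for the short time-scales in order to reduce this noise. With $n$ trajectories per state and phase, however, its published error bound levels off at order $H/\sqrt n$ for every schedule of discounts and backup lengths. That bound also omits a source of sampling error. We prove a corrected, variance-dependent bound for arbitrary schedules and use it to find the best one. On chains with mixing time $\tau\le H$, among schedules whose bias decays with time constant at most $T\le H$ phases, the smallest worst-case limiting variance is $\Theta\big((\tau H/\sqrt T+\tau^2)/n\big)$. It is attained by giving the \emph{longest} backups to the \emph{shortest} time-scales. For bounded $\tau$ this lowers the error to order $H^{1/4}/\sqrt n$, whereas no schedule in the original order, and no $k$-step TD method, improves on order $H^{1/2}/\sqrt n$. We also find a sharp threshold for the original horizon-doubling schedule, below which it amplifies noise polynomially in $H$.
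\end{abstract}

\section{Introduction}

Many reinforcement learning (RL) tasks call for a discount factor $\gamma$ close to one, and the variance of a sampled return grows with the effective horizon $H=1/(1-\gamma)$. \citet{romoff} address this with TD($\Delta$), a form of temporal difference (TD) learning. They choose discounts $\gamma_0\le\dots\le\gamma_Z=\gamma$ and learn each difference $W_z=V_{\gamma_z}-V_{\gamma_{z-1}}$ with its own $k_z$-step backup. Their main result, Theorem~4 of that paper, bounds the total error of the components in the tabular phased setting when $k_0\le\dots\le k_Z$. Relative to $k$-step TD, the bound has a smaller variance term and a larger bias term.

That result leaves open whether separating time-scales lowers the error. When the bound is iterated, the two changes cancel exactly. It also leaves out the randomness of the state from which one bootstraps, and can fail for that reason (Section~\ref{sec:background}).

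We first give a bound on the same quantity that accounts for all the noise and puts no order on the $k_z$ (Theorem~\ref{thm:general}). It weighs the noise of each time-scale by an $\ell_2$ norm of its effect on later phases, so it detects averaging across phases. We then present a schedule, with $k_z$ nonincreasing in $z$, that exploits this averaging (Theorem~\ref{thm:reversed}). We show that it is optimal up to an absolute constant, and that its gain is out of reach for nondecreasing $k_z$ (Theorem~\ref{thm:lower}). Finally, we analyze the schedule recommended by \citet{romoff} (Theorem~\ref{thm:doubling}). For bounded mixing time, the limiting errors compare as follows.

\begin{center}
\begin{tabular}{|l|c|}
\hline
Bound of \citet{romoff}, any nondecreasing $k_z$ & $H/\sqrt n$\\
Best nondecreasing $k_z$ (Theorems~\ref{thm:lower} and~\ref{thm:doubling}) & $\Theta(H^{1/2}/\sqrt n)$\\
Best unrestricted $k_z$ (Theorems~\ref{thm:reversed} and~\ref{thm:lower}) & $\Theta(H^{1/4}/\sqrt n)$\\
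\hline
\end{tabular}
\end{center}

\section{Related work}

The algorithm and error measure studied here are those of \citet{romoff}, whose analysis builds on that of phased $k$-step TD by \citet{kearns}. The closest later work is by \citet{pan}. They point out that the Kearns--Singh bound neglects the sampling of the bootstrap state. They also prove that the limiting variance of phased $k$-step TD is at most that of Monte Carlo, with equality possible. For a single time-scale, Theorem~\ref{thm:general} is a finite-time, high-probability counterpart of their inequality. With several time-scales, we find that the variance can be polynomially smaller or polynomially larger than that of Monte Carlo.

Other works also combine discounts or backup lengths. \citet{humayoo} carries TD($\Delta$) over to Q-learning. \citet{tang} expand a long-horizon value function around a smaller discount and study the truncations in the phased setting. \citet{daley} reduce variance by averaging multi-step returns at a single discount. \citet{kearns} vary the backup length from phase to phase, while our schedules are fixed in time. We know of no earlier result that optimizes over TD($\Delta$) schedules or gives a lower bound for all of them.

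A broader literature studies the statistical cost of value estimation, in the worst case \citep{azar}, per instance \citep{khamaru,cheikhi}, and under stability assumptions \citep{wang}. Our proofs borrow several standard tools: variance accounting along a trajectory \citep{sobel,azar}, the averaging argument of \citet{hoeffding} for U-statistics, exponential supermartingales \citep{freedman}, the energy inequality for increasing processes \citep{garsia}, and subadditivity of Chernoff bounds \citep{ahmadi}.

\section{Background and notation}
\label{sec:background}

A fixed policy induces a Markov reward process on a finite state space $\S$. In state $s_i$, a pair $(r_i,s_{i+1})$ with $|r_i|\le1$ is drawn from a law depending only on $s_i$. We write $P$ for the transition matrix, $\F_i=\sigma(s_0,r_0,\dots,r_{i-1},s_i)$, and $V_\gamma(s)=\E_s\sum_i\gamma^ir_i$. For an integer $\tau\ge1$, the process is \emph{$\tau$-mixing} if any two rows of $P^\tau$ are within total variation distance $1/2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

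A \emph{schedule} consists of discounts $0\le\gamma_0\le\dots\le\gamma_Z=\gamma<1$ and positive integers $k_0,\dots,k_Z$. We call $z$ a \emph{level}. Put $g_0(i)=\gamma_0^i$ and $g_z(i)=\gamma_z^i-\gamma_{z-1}^i$ for $z\geq1$. With $H_z=1/(1-\gamma_z)$ and $H_{-1}=0$, let
\[
W_z(s)=\E_s\sum_{i\ge0}g_z(i)r_i,\qquad h_z=\sum_{i\ge0}g_z(i)=H_z-H_{z-1}.
\]
Thus $\sum_zW_z=V_\gamma$, $|W_z|\le h_z$ and $\sum_zh_z=H$. Let $M$ be the lower triangular matrix with diagonal $a_z=\gamma_z^{k_z}$ and entries $M_{zu}=b_z=g_z(k_z)$ for $u<z$. Direct expansion gives
\begin{equation}\label{eq:shift}
g_z(k_z+i)=\sum_uM_{zu}\,g_u(i).
\end{equation}

Given estimates $U=(U_0,\dots,U_Z)$, the TD($\Delta$) target along a trajectory is
\[
Y_z(U)=\sum_{i<k_z}g_z(i)r_i+\sum_uM_{zu}U_u(s_{k_z}).
\]
In phase $t$, \emph{phased TD($\Delta$)} draws $n$ fresh independent trajectories from every state $s$, shared by all levels. It sets $\hat W_{z,t}(s)$ to the average of $Y_z(\hat W_{\cdot,t-1})$ over them. The case $Z=0$ is $k$-step TD. We write $\hat V_t=\sum_z\hat W_{z,t}$, $\Delta^z_t=\|\hat W_{z,t}-W_z\|_\infty$ and $\Delta_t=(\Delta_t^z)_z$.

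For $k_0\le\dots\le k_Z=k$ and $\epsilon_k=\sqrt{2\log(2k/\delta)/n}$, Theorem~4 of \citet{romoff} asserts that, with probability $1-\delta$,
\begin{equation}\label{eq:old}
\sum_z\Delta^z_t\le\epsilon_kH(1-\gamma^k)+\gamma^k\sum_z\Delta^z_{t-1}
+\sum_{z<Z}\big(\gamma_z^{k_z}-\gamma_z^{k_{z+1}}\big)\Big(\sum_{u\le z}\Delta^u_{t-1}-\epsilon_kH_z\Big).
\end{equation}
The constant sequence $\Delta_t^z=\epsilon_kh_z$ satisfies \eqref{eq:old} with equality. So for no schedule does \eqref{eq:old} certify a limiting error below $\epsilon_kH$.

The omission noted by \citet{pan} also affects \eqref{eq:old}. For $\theta\in[0,1]$, let $\mathcal C_\theta$ be the process on $\{-1,0,1\}$ in which
\[
s_{i+1}\in\{-1,1\},\qquad \E[s_{i+1}\mid s_i]=\theta s_i,\qquad r_i=s_{i+1}.
\]
Run one phase on $\mathcal C_1$, starting from the true values $W_z(s)=h_zs$. Then $\sum_z\Delta^z_1=H|\bar\zeta|$, where $\bar\zeta$ is a mean of $n$ fair signs. For odd $n$ this is at least $H/n$, while the right side of \eqref{eq:old} is at most $k\epsilon_k$. The inequality therefore fails surely once $H>nk\epsilon_k$.

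\section{Reversed TD($\Delta$)}

We keep the update rule and change only the schedule.

\subsection{Two time-scales}

Consider a single state with independent fair $\pm1$ rewards. For every $k$, phased $k$-step TD has limiting variance $1/(n(1-\gamma^2))$, the same as Monte Carlo. Now take $Z=1$, $k_1=1$ and $k_0\to\infty$. The $\hat W_{0,t}$ become independent Monte Carlo estimates at the short horizon, and
\[
\hat W_{1,t}=\gamma\hat W_{1,t-1}+(\gamma-\gamma_0)\hat W_{0,t-1}
\]
pools about $H$ of them. Hence
\[
n\lim_{t\to\infty}\Var\hat V_t=\frac1{1-\gamma_0^2}\left(1+\frac{(\gamma-\gamma_0)^2}{1-\gamma^2}\right),
\]
which has order $\sqrt H$ when $H_0=\sqrt H$. For $\gamma=0.99$ and $\gamma_0=0.85$ it is about $7.2$, against $50.3$ for $k$-step TD.

\subsection{Many time-scales}

When rewards are correlated, the upper levels add noise of their own. To control it we shorten the backups gradually. Given $\tau\le H$ and $T\in[1,H]$, the \emph{reversed schedule} is
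\begin{equation}\label{eq:reversed}
L=\max\Big\{\tau,\frac H{\sqrt T}\Big\},\quad Z=\Big\lfloor\log_4\frac HL\Big\rfloor,\quad H_z=4^{z-Z}H,\quad
k_z=\big\lceil H_0\max\{8^{-z},4^{-Z}\}\big\rceil .
\end{equation}
Each level multiplies the horizon by four and divides the backup length by eight, down to a minimum length. The schedule does not depend on $\tau$ as long as $\tau\le H/\sqrt T$.

\section{Analysis}

We start with a bound for all schedules and all processes. We then apply it to the reversed schedule and compare the outcome with lower bounds. All proofs are in the Appendix.

\subsection{Error bound for arbitrary $k_z$ values}

Let $X_y=Y_y(W)-W_y(s_0)$ be the noise in the level-$y$ target at the true values, and let $v_y(s)=\E_sX_y^2$. Its discounted average along a trajectory, from the worst starting state, is
\[
\sigma_y^2=(1-a_y^2)\max_s\sum_{l\ge0}a_y^{2l}\,(P^{lk_y}v_y)(s).
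\]
Let $\rho_y$ be the least number such that, from every starting state and for every $i$, almost surely
\[
\big|\E[X_y\mid\F_{i+1}]-\E[X_y\mid\F_i]\big|\le\rho_y,\qquad\Var(X_y\mid\F_i)\le\rho_y^2 .
\]
Since $|Y_y(W)|\le h_y$, we have $\sigma_y\le\rho_y\le2h_y$. Noise at level $y$ reaches level $z$ after $m$ phases with weight $(M^m)_{zy}$. Set
\[
\Gamma_{zy}^2=\sum_{m\ge0}(M^m)_{zy}^2,\quad\Lambda_{zy}=\max_{m\ge0}(M^m)_{zy},\quad
\Sigma=\sum_{y\le z}\sigma_y\Gamma_{zy},\quad R=\sum_{y\le z}\rho_y\Lambda_{zy},
\]
where the last two sums run over all pairs $0\le y\le z\le Z$. From now on $0<\delta<1$ and
\[
\epsilon=\sqrt{2\log(2|\S|/\delta)/n}.
\]

\begin{theorem}\label{thm:general}
For every process, schedule, initialization and $n,t\ge1$, with probability at least $1-\delta$,
\[
\sum_{z=0}^Z\Delta^z_t\le\underbrace{\min\big\{\epsilon H,\ \epsilon\Sigma+22\epsilon^2(\Sigma+R)\big\}}_{\text{variance term}}+\underbrace{\one^\top M^t\Delta_0}_{\text{bias term}} .
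\]
Moreover, $n\lim_{t\to\infty}\E(\hat V_t(s)-V_\gamma(s))^2\le\Sigma^2$ for every $s$.
\end{theorem}

The first entry of the minimum restores the limiting error suggested by \eqref{eq:old}, with $|\S|$ in place of $k$ in the logarithm. The process $\mathcal C_1$ shows that no schedule improves on its order $H/\sqrt n$ without further assumptions. The second entry adapts to the process and the schedule. For $Z=0$, the law of total variance shows that $\Sigma^2$ is the largest variance of a Monte Carlo return.

\subsection{Analysis for reversing the $k_z$ values}

We measure the two sides of the trade-off as follows. The \emph{variance floor} of a schedule is
\[
\V_\tau=\sup\ n\lim_{t\to\infty}\E\big(\hat V_t(s)-V_\gamma(s)\big)^2,
\]
where the supremum is over all $\tau$-mixing processes and their states. Our bounds on $\V_\tau$ hold for every $n\ge1$.

From zero initialization the bias term is at most $\one^\top M^th$, and this is the exact error when all rewards equal one. A schedule has \emph{time constant at most $T$} if $\one^\top M^{\lceil T\rceil}h\le H/e$. Every schedule has time constant at most $H$, by Lemma~\ref{lem:prop}(d).

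\begin{theorem}\label{thm:reversed}
Let $\tau\le H$ and $1\le T\le H$. Run schedule \eqref{eq:reversed} from zero on a $\tau$-mixing process. For all $n,t\ge1$, with probability at least $1-\delta$,
\[
\sum_{z=0}^Z\Delta^z_t\le C(\epsilon+\epsilon^2)\sqrt{\frac{\tau H}{\sqrt T}+\tau^2}+He^{-t/T}.
\]
The schedule has time constant at most $T$, and $\V_\tau\le C(\tau H/\sqrt T+\tau^2)$.
\end{theorem}

No choice of the number of levels, the discounts or the backup lengths does better. A single three-state process is hard for all of them.

\begin{theorem}\label{thm:lower}
Let $\tau\le H$ and $1\le T\le H$. The following bounds hold, already on $\mathcal C_\theta$ with $\theta=2^{-1/\tau}$.
\begin{enumerate}
\item[(i)] Every schedule with time constant at most $T$ has $\V_\tau\ge c\,(\tau H/\sqrt T+\tau^2)$.
\item[(ii)] Every schedule with $k_0\le\dots\le k_Z$ has $\V_\tau\ge c\,\tau H\big/\big(1+\sqrt{\tau/H}\,\log(eH)\big)$.
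\end{enumerate}
\end{theorem}

Taking $T=H$ shows that the smallest variance floor over all schedules is $\Theta(\tau\sqrt H+\tau^2)$. For $\tau\le H/\log^2(eH)$, part~(ii) keeps every schedule covered by \eqref{eq:old} at order $\tau H$ or above, however slowly it converges. In this range, reversal gains a factor of order $\min\{\sqrt H,H/\tau\}$ in variance.

\subsection{Analysis for doubling horizons}

\citet{romoff} recommend doubling the horizon at each level and taking $k_z=H_z$. We study this rule with a free multiplier $\kappa$.

\begin{theorem}\label{thm:doubling}
Fix $\kappa>0$ and let $H_z=2^z$, $k_z=\lceil\kappa2^z\rceil$ for $0\le z\le Z$. Put $\kappa_*=\log(1+\sqrt2)\approx0.881$. There are constants $c_\kappa,C_\kappa>0$, depending only on $\kappa$, with the following properties.
\begin{enumerate}
\item[(i)] If $\kappa>\kappa_*$, then $\V_\tau\le C_\kappa\tau H$. From zero initialization on a $\tau$-mixing process, for all $n,t\ge1$, with probability at least $1-\delta$,
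\[
\sum_{z=0}^Z\Delta_t^z\le C_\kappa(\epsilon+\epsilon^2)\sqrt{\tau H}+He^{-c_\kappa t}.
\]
\item[(ii)] If $\kappa\le\kappa_*$, then $\V_1/H\to\infty$ as $Z\to\infty$. If $\kappa<\kappa_*$, then for large $Z$ we have $\V_1\ge c_\kappa H^{\alpha}/\log H$, where $\alpha=2\log_2(1+e^{-\kappa})>1$.
\end{enumerate}
\end{theorem}

For the recommended value $\kappa=1$, the limiting error thus improves from order $H/\sqrt n$ to $\sqrt{\tau H/n}$, and the bias decays at a rate independent of $H$. For $\tau\le H/\log^2(eH)$ this is the best order among nondecreasing schedules. Shortening all its backups by $12\%$, however, makes the variance floor grow faster than $H$.

\section{Discussion}

Separating time-scales reduces the worst-case variance of phased TD by a power of the horizon, provided that the long time-scales average the estimates of the short ones over many phases.

\textbf{Sample cost:} Like \eqref{eq:old}, our comparisons fix the number of trajectories per phase. For $\tau\le H/\sqrt T$, the reversed schedule uses trajectories of length $O(H/\sqrt T)$. It reaches accuracy $\eta\le1$ with $\tilde O(\tau H^2/\eta^2)$ transitions per state, which is the minimax order found by \citet{wang} for mixing MDPs. We do not claim a lower total cost than that.

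\textbf{Scope of optimality:} The lower bounds concern phased TD($\Delta$) itself. Learning rates and iterate averaging are other ways to lower the variance floor, and they fall outside this family. Online updates from overlapping windows, function approximation and control are also not covered.

\textbf{Very slow mixing:} For $\tau>H/\log^2(eH)$, our bounds for nondecreasing schedules differ by at most a logarithmic factor. The bounds for unrestricted schedules match for every $\tau\le H$.

\appendix
\section{Proofs}

Throughout we use a consequence of \eqref{eq:shift} and the Markov property:
\begin{equation}\label{eq:doob}
Y_y(W)=\E\Big[\sum_{N\ge0}g_y(N)r_N\ \Big|\ \F_{k_y}\Big].
\end{equation}
In particular $\E_sX_y=0$.

\subsection{Error bound for arbitrary schedules: Theorem~\ref{thm:general}}

\begin{lemma}\label{lem:mart}
Let $F=\sum_jD_j$ be a finite sum of martingale differences for a filtration $(\mathcal G_j)$ with $\mathcal G_0$ trivial. Suppose that $\E F^2\le v$, and that $|D_j|\le B$ and $\Var(F\mid\mathcal G_j)\le B^2$ for all $j$. Then
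\[
\log\E e^{\lambda F}\le\frac{\lambda^2v}{2(1-43B|\lambda|)}\qquad\text{whenever }43B|\lambda|<1.
\]
\end{lemma}

\begin{proof}
We may assume $B>0$. Let $\omega_j=\E[D_j^2\mid\mathcal G_{j-1}]$ and $\Omega=\sum_j\omega_j$. We have $\Omega^p\le p!\sum_{j_1\le\dots\le j_p}\omega_{j_1}\cdots\omega_{j_p}$ and $\E[\sum_{l\ge j}\omega_l\mid\mathcal G_{j-1}]\le B^2$. Summing out $j_p,\dots,j_2$ in turn gives $\E\Omega^p\le p!\,B^{2p-2}v$ for $p\ge1$. With $\lambda_0=1/(4B)$, it follows that $\E e^{4\lambda_0^2\Omega}\le1+v/(3B^2)$.

Since $e^x\le1+x+x^2$ on $[-1,1]$, successive conditioning gives $\E e^{\pm2\lambda_0F-4\lambda_0^2\Omega}\le1$. By Cauchy--Schwarz, $\E e^{\pm\lambda_0F}\le1+v/(6B^2)$. Now $\sum_{p\ge3}|x|^p/p!\le2(\cosh x-1)$, so for $|\lambda|\le\lambda_0$,
\[
\E e^{\lambda F}\le1+\frac{\lambda^2v}2+\frac{|\lambda|^3}{\lambda_0^3}\cdot\frac v{3B^2}\le1+\frac{\lambda^2v}2\,(1+43B|\lambda|).\qedhere
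\]
\end{proof}

\textbf{Unrolling the update.} The error $e_t=\hat W_{\cdot,t}-W$ satisfies $e_t=A_te_{t-1}+\xi_t$. Here $\xi_t(y,s)$ is the average of $X_y$ over the trajectories from $s$ in phase $t$. The $(z,u)$ block of $A_t$ is $M_{zu}$ times the empirical $k_z$-step transition matrix. Therefore
\begin{equation}\label{eq:unroll}
e_t=A_t\cdots A_1e_0+F,\qquad F=\sum_{m=0}^{t-1}A_t\cdots A_{t-m+1}\,\xi_{t-m}.
\end{equation}
The $(z,y)$ block of a product of $m$ such matrices is nonnegative and has all row sums equal to $(M^m)_{zy}$. So the first term contributes at most $\one^\top M^t\Delta_0$ to $\sum_z\Delta^z_t$. Write the level-$z$ part of $F$ as $F_z=\sum_{y\le z}F_{zy}$, where $F_{zy}$ keeps only the level-$y$ part of each $\xi$.

\textbf{Reduction to $n=1$.} For $j\in(\mathbb Z/n\mathbb Z)^t$, let $F^{[j]}$ be the version of $F$ that uses only trajectory number $j_l$ from each state in phase $l$. Each term of \eqref{eq:unroll} uses each phase at most once, so $F$ is the average of the $F^{[j]}$. It is therefore also the average over $j$ of $\frac1n\sum_{l=1}^nF^{[j+l\one]}$. Each of these is a mean of $n$ independent copies of the $n=1$ version $F^\circ$. By Jensen's inequality, for every linear functional $\phi$,
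\begin{equation}\label{eq:jensen}
\E e^{\phi(F)}\le\big(\E e^{\phi(F^\circ)/n}\big)^n,\qquad\E\phi(F)^2\le\tfrac1n\E\phi(F^\circ)^2 .
\end{equation}

\textbf{Variance for $n=1$.} Fix $y\le z$ and $s$, and write $a=a_y$, $p_m=(M^m)_{zy}$. Reveal the phases in reverse order, and call phase $t-m$ \emph{stage} $m$. Then
\[
F^\circ_{zy}(s)=\sum_{m<t}\sum_{x\in\S}\mu_m(x)X_y^{(m,x)},
\]
where $X_y^{(m,x)}$ comes from the stage-$m$ trajectory started at $x$. The row vector $\mu_m\ge0$ has mass $p_m$ and is determined by earlier stages. Stage $m$ thus has conditional mean zero and conditional variance $\sum_x\mu_m(x)^2v_y(x)$.

Let $\hat P_m$ be the empirical $k_y$-step transition matrix at stage $m$. Then $\mu_{m+1}-a\mu_m\hat P_m$ is nonnegative, since it is the contribution of the levels above $y$. Its mass is $p_{m+1}-ap_m$. Fix $m_0$, and put $\iota_{m_0}=p_{m_0}$ and $\iota_l=p_l-ap_{l-1}$ for $l>m_0$. For $m\ge m_0$ we can write
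\[
\mu_m=\sum_{l=m_0}^m\iota_la^{m-l}\pi_{l,m},\qquad\pi_{l,m}=\pi_{l,l}\hat P_l\cdots\hat P_{m-1},
\]
where $\pi_{l,l}$ is a probability vector determined before stage $l$. Given the stages before $l$, the mean of $\pi_{l,m}$ is $\pi_{l,l}P^{(m-l)k_y}$. Expand $\mu_m(x)^2$ and use $\pi_{l,m}(x)\pi_{l',m}(x)\le\pi_{\max(l,l'),m}(x)$. The definition of $\sigma_y$ then gives
\begin{equation}\label{eq:var}
\E\Big[\sum_{m_0\le m<t}\sum_x\mu_m(x)^2v_y(x)\ \Big|\ \text{stages}<m_0\Big]
\le\frac{\sigma_y^2}{1-a^2}\sum_{l,l'\ge m_0}\iota_l\iota_{l'}a^{|l-l'|}
=\sigma_y^2\sum_{m\ge m_0}p_m^2 .
\end{equation}
The equality follows by squaring $p_m=\sum_{l=m_0}^m\iota_la^{m-l}$ and summing over $m$.

Taking $m_0=0$ gives $\E F^\circ_{zy}(s)^2\le\sigma_y^2\Gamma_{zy}^2$. By \eqref{eq:jensen} and Minkowski's inequality, $n\E(\sum_zF_z(s))^2\le\Sigma^2$. This second moment is nondecreasing in $t$, because the stages are orthogonal and their laws do not depend on $t$. Also $M^t\to0$. This proves the last assertion of the theorem, including the existence of the limit.

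\textbf{Exponential moments for $n=1$.} Refine the filtration by revealing each stage one time step at a time, simultaneously for all starting states. Each increment of $F^\circ_{zy}(s)$ is at most $p_m\rho_y$ in absolute value. The rest of the current stage has conditional variance at most $p_m^2\rho_y^2$, and \eqref{eq:var} bounds the later stages. So Lemma~\ref{lem:mart} applies with
\[
v=\sigma_y^2\Gamma_{zy}^2,\qquad B=\sigma_y\Gamma_{zy}+\rho_y\Lambda_{zy}.
\]
Separately, $W+F^\circ$ is the iterate of a run started at $W$. By \eqref{eq:shift}, $\sum_{i<k_z}g_z(i)+(Mh)_z=h_z$, so the update preserves the bounds $|\hat W_z|\le h_z$. Hoeffding's lemma gives $\log\E e^{\lambda F_z^\circ(s)}\le\lambda^2h_z^2/2$.

\textbf{Summing over levels.} For a bounded random variable $G$, let $\Q(G)=\inf_{\lambda>0}\lambda^{-1}\log(\E e^{\lambda G}/\delta)$. Markov's inequality gives $\Pr(G>\Q(G))\le\delta$. The functional $\Q$ is monotone. It is also subadditive, by H\"older's inequality with $1/\lambda=1/\lambda_1+1/\lambda_2$.

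Suppose that $\log\E e^{\lambda G(s)}\le\lambda^2v/(2(n-b|\lambda|))$ for all $s$ and all $b|\lambda|<n$. Bounding $e^{\lambda\|G\|_\infty}$ by a sum of $2|\S|$ exponentials and optimizing over $\lambda$ gives $\Q(\|G\|_\infty)\le\epsilon\sqrt v+b\epsilon^2/2$. With \eqref{eq:jensen}, we obtain
\[
\Q(\|F_z\|_\infty)\le\epsilon h_z,\qquad
\Q(\|F_{zy}\|_\infty)\le\epsilon\sigma_y\Gamma_{zy}+22\epsilon^2(\sigma_y\Gamma_{zy}+\rho_y\Lambda_{zy}).
\]
By subadditivity, both entries of the minimum in the theorem bound $\Q(\sum_z\|F_z\|_\infty)$. \qed

\subsection{Noise and its propagation across time-scales}

\begin{lemma}\label{lem:mix}
Let $\ell_0=1$ and $\ell_y=\min\{1,(k_y+\tau)/H_{y-1}\}$ for $y\ge1$. On a $\tau$-mixing process,
\[
\sigma_y^2\le C\ell_y^2\,\tau k_y(1+\tau/H_y),\qquad\rho_y^2\le C\ell_y^2\,\tau(k_y+\tau).
\]
\end{lemma}

\begin{proof}
The matrix $P^\tau$ at least halves the range of any function. So for all $N$ and $i$, the variable $\E[r_N\mid\F_i]$ lies in a fixed interval of length at most $4\cdot2^{-(N-i)/\tau}$. Put
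\[
\eta_{i,j}=\E[r_{i+j}\mid\F_{i+1}]-\E[r_{i+j}\mid\F_i],\qquad\mathcal E_i=\sum_{j\ge0}2^{j/\tau}\eta_{i,j}^2 .
\]
Then $|\eta_{i,j}|\le8\cdot2^{-j/\tau}$, and so $\mathcal E_i\le C\tau$. For a window $I=[i_0,i_0+\tau)$ and $N\ge i_0$, orthogonality of martingale differences gives
\[
\E\Big[\sum_{i\in I,\ i\le N}\eta_{i,N-i}^2\ \Big|\ \F_{i_0}\Big]=\Var\big(\E[r_N\mid\F_{i_0+\tau}]\ \big|\ \F_{i_0}\big)\le16\cdot4^{-(N-i_0)/\tau}.
\]
Multiplying by $2^{(N-i_0)/\tau}$ and summing over $N$ gives $\E[\sum_{i\in I}\mathcal E_i\mid\F_{i_0}]\le32\tau$. Hence, for any length $d$,
\begin{equation}\label{eq:window}
\E\Big[\sum_{i_0\le i<i_0+d}\mathcal E_i\ \Big|\ \F_{i_0}\Big]\le32(d+\tau).
\end{equation}

By \eqref{eq:doob}, the martingale differences of $X_y$ are $D_i=\sum_jg_y(i+j)\eta_{i,j}$ for $i<k_y$. We have $g_y\le1$, and $g_y(N)\le N(\gamma_y-\gamma_{y-1})\le N/H_{y-1}$ for $y\ge1$. Thus $g_y(i+j)\le\ell_y(1+j/\tau)$, and Cauchy--Schwarz gives $D_i^2\le C\ell_y^2\tau\mathcal E_i$. Together with $\mathcal E_i\le C\tau$ and \eqref{eq:window}, this bounds $\rho_y$.

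The Markov property and \eqref{eq:window} also give $\sum_{l\le J}P^{lk_y}v_y\le C\ell_y^2\tau((J+1)k_y+\tau)$. Summing by parts,
\[
\sigma_y^2=(1-a_y^2)^2\max_s\sum_{J\ge0}a_y^{2J}\sum_{l\le J}(P^{lk_y}v_y)(s)\le C\ell_y^2\tau\big(k_y+\tau(1-a_y^2)\big).
\]
Finally, $1-a_y^2\le2k_y/H_y$.
\end{proof}

Define $p_{m,y}=(\one^\top M^m)_y$, $q_y=\sum_mp_{m,y}$ and $\bar m_y=\sum_mm\,p_{m,y}/q_y$. The last two are the total weight and the mean delay with which level $y$ affects $\hat V$. For $u\ge1$ let $a'_u=\gamma_{u-1}^{k_u}=a_u-b_u$.

\begin{lemma}\label{lem:prop}
For every schedule and all $y\le z$, with $d_y=1/k_y+1/H_y$:
\begin{enumerate}
\item[(a)] $q_y=\frac1{1-a_y}\prod_{u>y}\frac{1-a'_u}{1-a_u}\le Hd_y$;
\item[(b)] $\Lambda_{zy}\le k_zd_y$ and $\Gamma_{zy}\le k_zd_y\sqrt{1+H_z/k_z}$;
\item[(c)] $\bar m_y\le H_{y-1}/k_y+\sum_{u\ge y}h_u/k_u$;
\item[(d)] $\one^\top M^th\le H\gamma^{t\min_uk_u}$.
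\end{enumerate}
\end{lemma}

\begin{proof}
Fix $y$, and let $G_z(x)=\sum_m(M^m)_{zy}x^m$ and $\Phi_z=\sum_{u\le z}G_u$. Then $G_y=1/(1-a_yx)$, and $G_z=x(a_zG_z+b_z\Phi_{z-1})$ for $z>y$. Solving this recursion gives
\begin{equation}\label{eq:gf}
G_z=\frac{b_zx\,\Phi_{z-1}}{1-a_zx}\quad(z>y),\qquad\Phi_z=\frac1{1-a_yx}\prod_{u=y+1}^z\frac{1-a'_ux}{1-a_ux}.
\end{equation}
From $a_u\le1/(1+k_u/H_u)$ we get $1/(1-a_u)\le1+H_u/k_u=H_ud_u$. Also
\[
H_{u-1}(1-a'_u)=\sum_{i<k_u}\gamma_{u-1}^i\le\sum_{i<k_u}\gamma_u^i=H_u(1-a_u).
\]
Hence $\Phi_z(1)\le H_zd_y$, and $z=Z$ gives (a).

By \eqref{eq:gf}, the sequence $(M^m)_{zy}$ is the convolution of $(a_z^m)$ with a nonnegative sequence. The mass of that sequence is $1$ if $z=y$, and $b_z\Phi_{z-1}(1)$ otherwise. Both are at most $k_zd_y$, since $b_z\le k_z/H_{z-1}$. The triangle inequality in $\ell_\infty$ and $\ell_2$ gives (b).

Logarithmic differentiation of $\Phi_Z$ at $1$ gives
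\[
\bar m_y=\frac{a_y}{1-a_y}+\sum_{u>y}\Big(\frac{a_u}{1-a_u}-\frac{a'_u}{1-a'_u}\Big).
\]
The first term is at most $H_y/k_y$. The derivative of $x^k/(1-x^k)$ is at most $1/(k(1-x)^2)$, because $kx^{(k-1)/2}\le\sum_{i<k}x^i$. Integrating over $[\gamma_{u-1},\gamma_u]$ bounds the $u$-th term by $h_u/k_u$. This proves (c).

For (d), let $h^{(N)}_z=\sum_{i\ge N}g_z(i)$. By \eqref{eq:shift}, $Mh^{(N)}\le h^{(N+\min_uk_u)}$ entrywise. Moreover $h^{(0)}=h$ and $\one^\top h^{(N)}=H\gamma^N$.
\end{proof}

\subsection{Error bound for the reversed schedule: Theorem~\ref{thm:reversed}}

We have $L\le H_0<4L$ and $H_04^{-Z}=H_0^2/H\ge H/T\ge1$. So every $k_z\ge H/T$, and Lemma~\ref{lem:prop}(d) gives $\one^\top M^th\le He^{-t/T}$. This bounds the bias term and the time constant.

Rounding up in \eqref{eq:reversed} at most doubles a backup length. Hence
\[
H_08^{-z}\le k_z\le2H_0\le2H_z,\qquad k_zH_z\le2H_0^2\max\{2^{-z},4^{z-Z}\}.
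\]
Since $\tau\le H_0$, we have $\ell_y\le12\cdot4^{-y}$. Lemma~\ref{lem:mix} gives
\[
\sigma_y\le C4^{-y}\sqrt{\tau k_y},\qquad\rho_y\le C4^{-y}\sqrt{\tau H_0}.
\]
For $y\le z$ we have $d_y\le3/k_y$ and $k_z\le k_y$. Lemma~\ref{lem:prop}(b) gives
\[
\Gamma_{zy}\le\frac{6\sqrt{k_zH_z}}{k_y},\qquad\Lambda_{zy}\le\frac{3k_z}{k_y}\le3\sqrt{\frac{k_zH_z}{k_yH_0}}.
\]
Therefore
\begin{align*}
\Sigma+R&\le C\sqrt\tau\,\Big(\sum_z\sqrt{k_zH_z}\Big)\Big(\sum_y\frac{4^{-y}}{\sqrt{k_y}}\Big)\\
&\le C\sqrt{\tau H_0}\,\Big(\sum_{z=0}^Z\big(2^{-z/2}+2^{z-Z}\big)\Big)\Big(\sum_{y\ge0}2^{-y/2}\Big)\le C\sqrt{\tau L}.
\end{align*}
As $\tau L\le\tau H/\sqrt T+\tau^2$, Theorem~\ref{thm:general} finishes the proof. \qed

\subsection{Lower bounds: Theorem~\ref{thm:lower}}
\label{app:lower}

Let $\theta=2^{-1/\tau}$ and $\nu=1/(1-\theta)\in[\tau,2\tau]$. On $\mathcal C_\theta$, the state $s_\tau$ is a sign with mean $s_0/2$, so the process is $\tau$-mixing. We bound the variance below by the squared norm of an array of weights. We then show that much of the mass of this array lies on few entries.

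\textbf{The weights.} The innovations $\zeta_i=s_{i+1}-\theta s_i$ are orthogonal, with conditional variance $1-\theta^2s_i^2\ge1/(2\tau)$. By \eqref{eq:doob},
\[
X_z=\sum_{i<k_z}\tilde g_z(i)\zeta_i,\qquad\tilde g_z(i)=\sum_{j\ge0}\theta^jg_z(i+j).
\]
Define
\[
w_{m,i}=\sum_{z:\,k_z>i}p_{m,z}\,\tilde g_z(i),\qquad\|w\|^2=\sum_{m,i\ge0}w_{m,i}^2 .
\]
By \eqref{eq:unroll}, $\sum_zF_z(0)=\sum_{m<t}\sum_{z,x}\mu_m(z,x)\xi_{t-m}(z,x)$. Here $\mu_m\ge0$ depends only on the phases after $t-m$, and $\sum_x\mu_m(z,x)=p_{m,z}$. Orthogonality across phases, trajectories and time steps gives
\[
n\,\E\Big(\sum_zF_z(0)\Big)^2=\sum_{m<t}\sum_{i,x}(\E_x\zeta_i^2)\ \E\Big(\sum_{z:\,k_z>i}\mu_m(z,x)\tilde g_z(i)\Big)^2 .
\]
We may either keep only the term $m=i=x=0$, or apply Cauchy--Schwarz over the three states $x$. Letting $t\to\infty$,
\begin{equation}\label{eq:floor}
\V_\tau\ge\max\Big\{w_{0,0}^2,\ \frac{\|w\|^2}{6\tau}\Big\}.
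\end{equation}
Since $w_{0,0}=1/(1-\gamma\theta)\ge\tau/2$, we get $\V_\tau\ge\tau^2/4$. This proves both parts when $\tau>H/4$. Assume from now on that $\tau\le H/4$.

\textbf{Total mass.} Let $\tilde h_z=\sum_i\tilde g_z(i)\le\nu h_z$. The identity \eqref{eq:shift} also holds for $\tilde g$, so $\sum_iw_{m,i}=\one^\top M^m(\tilde h-M\tilde h)$. Moreover $\one^\top\tilde h=H/(1-\gamma\theta)\ge\frac23H\nu$, because $\nu\le H/2$. Telescoping,
\begin{equation}\label{eq:mass}
\sum_{m<t}\sum_iw_{m,i}\ge\tfrac23H\nu-\nu\,\one^\top M^th .
\end{equation}

\textbf{Mass late in a trajectory.} We claim that for every integer $K\ge1$,
\begin{equation}\label{eq:tail}
\sum_m\sum_{i\ge2K}w_{m,i}\le\frac{4H\|w\|}{\sqrt K}.
\end{equation}
For $z,i\ge1$ we have $g_z(i)=\int_{\gamma_{z-1}}^{\gamma_z}ix^{i-1}dx$, and hence $g_z(i+1)\le(\gamma_z+1/i)g_z(i)$. This inequality also holds for $z=0$, and it passes to $\tilde g_z$. Rearranging it,
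\[
\tilde g_z(i)/H_z\le\tilde g_z(i)-\tilde g_z(i+1)+\tilde g_z(i)/i .
\]
By Lemma~\ref{lem:prop}(a), $q_z\le H(1/i+1/H_z)$ whenever $1\le i<k_z$. For any $K'\ge1$, telescoping in $i$ at each level gives
\[
\sum_m\sum_{i\ge K'}w_{m,i}=\sum_z\sum_{K'\le i<k_z}q_z\tilde g_z(i)\le H\Big(w_{0,K'}+2\sum_{i\ge K'}\frac{w_{0,i}}i\Big).
\]
Choose $K'\in[K,2K)$ with $w_{0,K'}\le\|w\|/\sqrt K$. By Cauchy--Schwarz, the last sum is at most $\|w\|\sqrt{2/K}$. This proves \eqref{eq:tail}.

\textbf{Part (i).} By \eqref{eq:mass}, the entries with $m<\lceil T\rceil$ have mass at least $(\frac23-\frac1e)H\nu\ge H\tau/4$. Take $K=\lceil H/\sqrt T\rceil$. At most $8H\sqrt T$ of these entries have $i<2K$. Cauchy--Schwarz and \eqref{eq:tail} give
\[
H\tau/4\le(\sqrt8+4)\,(H\sqrt T)^{1/2}\,\|w\|.
\]
So $\|w\|^2\ge c\tau^2H/\sqrt T$, and \eqref{eq:floor} proves (i).

\textbf{Part (ii).} Call a level $z$ \emph{light} if $H_{z-1}^2>6H(k_z+\nu)$. A light level has $z\ge1$ and $k_z\le H_z$, so $q_z\le2H/k_z$. Since $\gamma_z-\gamma_{z-1}\le h_z/H_{z-1}^2$, it also satisfies, for $i<k_z$,
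\[
\tilde g_z(i)\le(\gamma_z-\gamma_{z-1})\sum_j(i+j)\theta^j\le\frac{h_z\,\nu(k_z+\nu)}{H_{z-1}^2}\le\frac{\nu h_z}{6H}.
\]
Its contribution $q_z\sum_{i<k_z}\tilde g_z(i)$ to the mass of $w$ is thus at most $\nu h_z/3$. By \eqref{eq:mass} with $t\to\infty$, the remaining levels contribute at least $H\nu/3$.

Let $z$ be a remaining level and $i<k_z$. As the backups are nondecreasing, $k_u>i$ for all $u\ge z$. Lemma~\ref{lem:prop}(c) gives
\[
\bar m_z\le f(i):=\frac{\sqrt{6H(i+1+\nu)}}{i+1}+\sum_{u:\,k_u>i}\frac{h_u}{k_u}.
\]
By Markov's inequality, at least half of $\sum_mp_{m,z}\tilde g_z(i)$ comes from $m\le2f(i)$. Take $K=\lceil H\rceil$. The second term of $f$ sums over $i$ to at most $H$. So the number of pairs $(m,i)$ with $i<2K$ and $m\le2f(i)$ is at most
\[
J=C\big(H+\sqrt{H\tau}\,\log(eH)\big).
\]
Cauchy--Schwarz and \eqref{eq:tail} give $H\nu/3\le(2\sqrt J+4\sqrt H)\|w\|$. Hence $\|w\|^2\ge cH^2\tau^2/J$, and \eqref{eq:floor} proves (ii). \qed

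\subsection{Threshold for doubling horizons: Theorem~\ref{thm:doubling}}

In this subsection, constants may depend on $\kappa$. Let $\beta=1+e^{-\kappa}$, so that $\beta<\sqrt2$ exactly when $\kappa>\kappa_*$. We have $a_z\le e^{-\kappa}$, $a_z=e^{-\kappa}+O(2^{-z})$ and $a'_z=e^{-2\kappa}+O(2^{-z})$. The factors $(1-a'_z)/(1-a_z)$ are therefore at least $1$ and equal to $\beta(1+O(2^{-z}))$. By Lemma~\ref{lem:prop}(a),
\begin{equation}\label{eq:gain}
c\beta^{Z-y}\le q_y\le C\beta^{Z-y}.
\end{equation}

\textbf{Part (i).} We have $\sigma_y\le\rho_y\le C\sqrt{\tau H_y}$. This follows from Lemma~\ref{lem:mix} if $H_y\ge\tau$, and from $\rho_y\le2h_y$ otherwise. Also $\sum_z\Lambda_{zy}\le\sum_z\Gamma_{zy}\le q_y$. As $\beta<\sqrt2$,
\[
\Sigma+R\le C\sqrt\tau\sum_{y=0}^Z2^{y/2}\beta^{Z-y}\le C\sqrt{\tau H}.
\]
For the bias, consider $1-(Mh)_z/h_z=h_z^{-1}\sum_{i<k_z}g_z(i)$, which does not depend on $Z$. It is positive for each $z$, since $k_z\ge2$ when $z\ge1$. It tends to $2\int_0^\kappa(e^{-x}-e^{-2x})\,dx>0$ as $z\to\infty$. So $Mh\le e^{-c}h$, and $\one^\top M^th\le He^{-ct}$. Theorem~\ref{thm:general} now gives (i).

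\textbf{Part (ii).} We use \eqref{eq:floor} with $\tau=1$. Lemma~\ref{lem:prop}(c) gives $\bar m_z\le(Z-z+1)/\kappa$. By Markov's inequality and Cauchy--Schwarz,
\[
\sum_mp_{m,z}^2\ge\frac{(q_z/2)^2}{2\bar m_z+1}\ge\frac{c\,q_z^2}{Z-z+1}.
\]
On the disjoint ranges $k_{z-1}\le i<k_z$ we have $w_{m,i}\ge p_{m,z}g_z(i)$. Moreover,
\[
2^{-z}\sum_{k_{z-1}\le i<k_z}g_z(i)^2\longrightarrow\int_{\kappa/2}^{\kappa}(e^{-x}-e^{-2x})^2\,dx>0 .
\]
With \eqref{eq:gain}, there is a $z_0$ depending only on $\kappa$ such that
\[
\V_1\ge c\sum_{z=z_0}^Z\frac{2^z\beta^{2(Z-z)}}{Z-z+1}=cH\sum_{j=0}^{Z-z_0}\frac{(\beta^2/2)^j}{j+1}.
\]
The last sum diverges as $Z\to\infty$ when $\beta\ge\sqrt2$. Its final term alone gives $\V_1\ge cH^{2\log_2\beta}/\log H$. \qed

\end{document}
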